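# ProxLoc: Proximal Localization and the Gradient Complexity of a given Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $f+g$, where $g$ is a known convex function with bounded domain and $f$ is an unknown convex function whose gradient is $L$-Lipschitz in the Euclidean norm. We ask how many evaluations of $f$ and $\nabla f$ a deterministic method needs for this particular $g$, when all other computations are free. We assign to every $g$ an effective dimension $d$, defined by binary trees inside its tilted sublevel sets. Up to logarithmic factors in the dimension and the relative accuracy, the complexity lies between $d$ and $d^{3/2}$ for every $g$, and it equals $d$ for every separable $g$. In the same sense, and again for every $g$, the complexity is bounded by a given power law in $L$ if and only if $d$ is. In high dimension, the complexity is the cube root of the condition number for the entropy on the simplex, and it is of order $\varepsilon^{-1/4}$ for a one-dimensional total variation ball.

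## 1 Introduction

This paper is concerned with composite problems

$$\min_{x\in\mathbb R^n}\ h(x),\qquad h(x):=f(x)+g(x),\tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient and is accessible through a first-order oracle. The function $g$ is convex, possibly non-smooth, and known. Its domain has diameter at most $R$.

In their work on iPiasco, Ochs, Brox, and Pock [20] point out that a splitting method can be faster than the black-box lower bound for $h$ allows, because it knows $g$. Their rate uses one number attached to $g$, its convexity parameter $m$, and corresponds to about $\sqrt{L/m}\,\log(1/\varepsilon)$ iterations for accuracy $\varepsilon$. This raises a question. Once the black-box bound no longer applies, what replaces it? In other words, what is the best possible rate for a *given* $g$, and which property of $g$ determines it?

We answer in terms of the *sections* of $g$,

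$$S(p,\Delta):=\{x:\ g(x)+\langle p,x\rangle\le\min(g+\langle p,\cdot\rangle)+\Delta\}.$$

A section is a region on which $g$ is affine up to an error $\Delta$. Let $d=d_g(L,\varepsilon)$ be the largest integer such that some section with $\Delta\ge\varepsilon$ can be split recursively by hyperplanes to depth $d$, with margin $\sqrt{d\Delta/L}$ at every split. Let $N=N_g(L,\varepsilon)$ be the number of oracle calls needed by the best deterministic method. Up to powers of $\log(3+n+LR^2/\varepsilon)$, we prove the following.

- For every $g$, we have $d\lesssim 1+N\lesssim(1+d)^{3/2}$.
- For every separable $g$, the numbers $1+N$ and $1+d$ have the same order.
- For every $g$, $\alpha\ge0$ and $\mu>0$, the bound $N\lesssim1+(L/\mu)^\alpha$ holds for all $L$ if and only if $d\lesssim1+(L/\mu)^\alpha$ holds for all $L$.

The last statement is our main result. It needs no symmetry or other structure of $g$. Since $\mu$ may depend on $\varepsilon$, it covers both the exponent of the condition number in strongly convex problems and the exponent of sublinear rates.

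The upper bounds are attained by a forward–backward method whose extrapolation points come from a localization game. We count oracle calls only, and we do not claim that the moves of this game can be computed efficiently. For a non-separable $g$ whose effective dimension follows no power law, a gap between $d$ and $d^{3/2}$ may remain.

## 2 Related Work

The oracle model is due to Nemirovski and Yudin [18]. Accelerated forward–backward methods [2, 19] solve (1) with $\mathcal O(\sqrt{LR^2/\varepsilon})$ calls, or $\mathcal O(\sqrt{L/m}\log(1/\varepsilon))$ calls in the strongly convex case. These serve as our baseline, since the Heavy-ball parameters in [20] can fail on non-quadratic functions [10]. Methods with exactly optimal constants are now known [8, 24]. Their optimality refers to the worst $g$.

For a fixed $g$, faster rates are possible. Guzmán [6] asked for the optimal rates on $\ell_p$-balls when regularity is measured in another norm, with lower bounds given in [7]. This was recently answered up to logarithms by Bullins, Guzmán, Martínez-Rubio, and Molina [5, 15]. The $\ell_1$-ball with Euclidean smoothness is also treated by Loginov et al. [13]. These works are the closest to ours. For quadratic objectives and objectives with Lipschitz Hessian, rates that depend on eigenvalue decay are given in [12].

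The trees that we use define the sequential fat-shattering dimension of Rakhlin, Sridharan, and Tewari [22], which extends Littlestone's dimension [11]. This dimension is used for upper bounds in [5], and Lemma 5 below is in the same spirit. The non-sequential dimension appears in lower bounds in [23]. To our knowledge, neither a lower bound for optimization in terms of the sequential dimension nor a characterization of the rates for arbitrary $g$ was known.

Several tools are borrowed. The phases of our algorithm follow accelerated level methods [9], and gradient steps are combined with cutting-plane centers in [4]. Lemma 1 is the expert construction of [3]. Lemma 5 uses double sampling, as in adversarial $\varepsilon$-net theorems [1]. Lemma 6 adapts the dimension-halving argument of Milman and Pisier [17]. The hard function in Theorem 3 is a smoothed maximum of affine functions, as in [18, 7]; the new part is how its pieces are extracted from a tree.

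## 3 Preliminaries

Let $X=\mathbb R^n$ carry the Euclidean norm. The function $g\colon X\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, and $\operatorname{dom}g$ has diameter at most $R$. The function $f\colon X\to\mathbb R$ is convex with $L$-Lipschitz gradient. A known bound on the solution, or a known strongly convex quadratic part of $f$, can be moved into $g$. We write

$$Q:=LR^2/\varepsilon,\qquad\Lambda:=\log(3+Q),\qquad\Lambda_n:=\log(3+Q+n).$$

The letters $C,c$ denote positive absolute constants that may change from line to line. The orthogonal projection onto $E$ is $P_E$. The Gaussian width of a compact set is $w(K):=\mathbb E\max_{x\in K}\langle Z,x\rangle$, where $Z$ is standard Gaussian.

**Definition 1** (Complexity). $N_g(L,\varepsilon)$ is the least $N$ for which some deterministic method, given $g$, $L$ and $\varepsilon$, finds for every such $f$ a point $\hat x$ with $h(\hat x)-\min h\le\varepsilon$, using at most $N$ evaluations of $(f,\nabla f)$ at points of $X$.

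**Definition 2** (Trees). A *test* is an affine function $a\colon X\to\mathbb R$ with $\|\nabla a\|\le1$. A *$\gamma$-tree of depth $q$* in $K$ consists of leaves $x_\sigma\in K$, $\sigma\in\{\pm1\}^q$, and tests indexed by the shorter sign sequences, such that

$$\sigma_t\,a_{\sigma_1\dots\sigma_{t-1}}(x_\sigma)\ge\gamma\qquad\text{for all }\sigma\text{ and }1\le t\le q.$$

The largest possible depth is $\operatorname{sfat}(K,\gamma)$. We set $\operatorname{sfat}(\emptyset,\gamma)=-1$.

For example, the vertices of a $q$-dimensional rectangular box with sides at least $2\gamma$ are the leaves of a $\gamma$-tree.

**Definition 3** (Effective dimension). $d_g(L,\varepsilon)$ is the largest integer $d\ge1$ such that, for some $p\in X$ and $\Delta\ge\varepsilon$, the section $S(p,\Delta)$ contains a $\sqrt{d\Delta/L}$-tree of depth $d$. It is $0$ if there is no such integer.

**Definition 4** (Localization game). Let $K$ be compact and convex, and let $\gamma>0$. The *position* $V$ is initially $K$. In each round, the player picks $z\in K$, the opponent picks a test $a$ with $a(z)\ge0$, and $V$ becomes $V\cap\{a\le-\gamma\}$. The *rank* of a nonempty position is the number of further rounds for which the opponent can keep it nonempty against any play. The rank of $K$ is $\operatorname{loc}(K,\gamma)$.

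We record three basic properties.

- If $K$ lies in a ball of radius $r$ around one of its points, then
$$\operatorname{sfat}(K,\gamma)\le\operatorname{loc}(K,\gamma)\le r^2/\gamma^2.\tag{2}$$
For the first inequality, the opponent descends a tree and gives each test the sign that makes it nonnegative at $z$. For the second, the player starts at the center and replaces $z$ by the projection of $z-\gamma\nabla a$ onto $K$. This reduces $\|z-x\|^2$ by at least $\gamma^2$ for every surviving $x$. In particular, $d_g(L,\varepsilon)\le\sqrt Q$.

- By definition, for $\Delta\ge\varepsilon$ and an integer $q\ge1$,
$$\operatorname{sfat}(S(p,\Delta),\theta)\ge q\quad\Longrightarrow\quad d_g(q\Delta/\theta^2,\varepsilon)\ge q.\tag{3}$$

- Let $\ell_x:=f(x)+\langle\nabla f(x),\cdot-x\rangle$, $x^+:=\operatorname{prox}_{g/L}(x-\nabla f(x)/L)$ and $G:=L(x-x^+)$. The descent lemma and the inclusion $G-\nabla f(x)\in\partial g(x^+)$ give
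$$\ell_x(u)+g(u)\ge h(x^+)+\langle G,u-x\rangle+\frac{\|G\|^2}{2L}\qquad\text{for all }u.\tag{4}$$

We also use four classical facts.

- **(F1)** A half-space that contains the centroid of a log-concave density carries at least a fraction $1/e$ of its mass [14, Lemma 5.12].
- **(F2)** Under a centered Gaussian measure, an intersection of symmetric slabs has measure at least the product of their measures [25]. Translating a symmetric set by $v$ multiplies its $\mathcal N(0,\tau^2I)$-measure by at least $e^{-\|v\|^2/2\tau^2}$, by Jensen's inequality.
- **(F3)** For compact convex $U\subset\mathbb R^j$, we have $(2\pi\tau^2)^{-j/2}\int e^{-\operatorname{dist}(x,U)^2/2\tau^2}\,dx\le e^{w(U)/\tau}$ [16, 26].
- **(F4)** For every symmetric convex body $W\subset\mathbb R^j$ there is a symmetric positive definite $A$ with $\mathbb E\|A^{-1}Z\|_W\cdot w(AW)\le Cj\log(2j)$, where $\|\cdot\|_W$ is the norm with unit ball $W$ [21, Chapters 2 and 3].

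Finally, we need two consequences of the absence of deep trees. A *predictor* receives tests one at a time and outputs a sign after each one, depending only on the tests received so far.

**Lemma 1** (Counting). *Let $q=\operatorname{sfat}(K,\theta)\ge0$ and $J\in\mathbb N$. There are at most $(J+1)^q$ predictors such that, for every $x\in K$ and all tests $a_1,\dots,a_J$, one of them outputs the sign of $a_t(x)$ whenever $|a_t(x)|\ge\theta$.*

*Proof.* We define one predictor for each $I\subset\{1,\dots,J\}$ with $|I|\le q$. It maintains a set $U$, initially $K$. Let $U_\pm=U\cap\{\pm a_t\ge\theta\}$. If $U\ne\emptyset$, one of these two sets has smaller $\operatorname{sfat}(\cdot,\theta)$ than $U$, since otherwise their trees could be joined. Let $s$ be its sign, with a fixed rule for ties and for $U=\emptyset$. If $t\in I$, the predictor outputs $s$ and replaces $U$ by $U_s$. Otherwise it outputs $-s$.

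Given $x$, put $t$ into $I$ exactly when $x\in U_s$. Then $x$ stays in $U$, so $|I|\le q$, and all required outputs are correct. □

**Lemma 2** (Width). *If $K$ is nonempty and convex and $\operatorname{sfat}(K,\theta)<k$, then $K$ lies within distance $2k\theta$ of an affine subspace of dimension less than $k$.*

*Proof.* Otherwise there are $x_0,\dots,x_k\in K$ such that each $x_i$, $i\ge1$, has distance more than $2k\theta$ from the affine hull of its predecessors. Let $e_1,\dots,e_k$ be the Gram–Schmidt vectors of the $x_i-x_0$. The points $x_0+\frac1k\sum_i\xi_i(x_i-x_0)$, $\xi\in\{0,1\}^k$, belong to $K$. Their $e_i$-coordinate depends only on $\xi_i,\dots,\xi_k$, and it changes by more than $2\theta$ with $\xi_i$. Testing along $e_k,\dots,e_1$ gives a $\theta$-tree of depth $k$. □

## 4 The proposed algorithm

Algorithm 1 has one integer parameter $M\ge1$, which is chosen in the analysis. Throughout Section 4.1, the margin associated with a section $S(p,\Delta)$ is

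$$\gamma:=\sqrt{M\Delta/L}.$$

> **Algorithm 1.** **Prox**imal **Loc**alization (ProxLoc)
>
> - *Initialization:* Choose $x^0\in\operatorname{dom}g$. Set $\check h=\ell_{x^0}+g$ and $y\in\arg\min\check h$.
> - *Phases:* While $\Delta:=h(y)-\min\check h$ exceeds $\varepsilon$, choose a convex combination $\bar\ell$ of the stored linearizations with $\min(\bar\ell+g)=\min\check h$. Start the localization game on $K=S(\nabla\bar\ell,\Delta)$ with margin $\gamma$. Iterate until $h(y)-\min\check h\le\Delta/2$.
> - *Iterations:* Let $z$ be an optimal move of the player. Compute
> $$x=y+\tfrac1{2M}(z-y),\qquad x^+=\operatorname{prox}_{g/L}\bigl(x-\tfrac1L\nabla f(x)\bigr),\qquad\check h\leftarrow\max\{\check h,\ell_x+g\}.$$
> If $h(x^+)\le h(y)-\Delta/(8M)$, set $y\leftarrow x^+$ (*descent step*). Otherwise answer the move $z$ with the test $a=\langle x-x^+,\cdot-z\rangle/\|x-x^+\|$, or with $a=0$ if $x^+=x$ (*null step*).

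The combination $\bar\ell$ exists by the minimax theorem. Since $\check h\le h$, the final point $y$ is $\varepsilon$-optimal.

### 4.1 Convergence analysis

We call $M$ *admissible* if $\operatorname{loc}(S(p,\Delta),\gamma)\le M$ for all $p$ and all $\Delta\ge\varepsilon$. For these $\Delta$ we have $R/\gamma\le\sqrt Q$, and hence $\log(1+2R/\gamma)\le\Lambda$.

**Lemma 3.** *If $M$ is admissible, Algorithm 1 stops after at most $CM\Lambda$ oracle calls.*

*Proof.* Suppose that a phase is still running after some iterations, and let $u$ minimize the current model $\check h$. Then

$$\bar\ell(u)+g(u)\le\check h(u)\le h(y)\le\min(\bar\ell+g)+\Delta,$$

so $u\in K$. Consider any null step made so far in this phase, with its points $x,y,z$. As $h(y)$ never increases, $h(y)-\check h(u)>\Delta/2$. We write $z-u=(x-u)+(2M-1)(x-y)$ and apply (4) at $u$ and at $y$:

$$\langle G,z-u\rangle\ge h(y)-\check h(u)+2M\Bigl(h(x^+)-h(y)+\frac{\|G\|^2}{2L}\Bigr)>\frac\Delta4+\frac{M\|G\|^2}L\ge\gamma\|G\|.$$

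Thus $G\ne0$ and $a(u)\le-\gamma$. So $u$ lies in the current position, and there have been at most $M$ null steps. There have been fewer than $4M$ descent steps, because each one reduces the gap by $\Delta/(8M)$.

A phase therefore has at most $5M$ iterations, with two calls each. The initial gap is at most $LR^2/2$, and every phase halves it. □

It remains to bound the length of the game. The first estimate uses a Gaussian center of gravity.

**Lemma 4.** *Let $K$ be compact and convex with diameter at most $R$. Let $F$ be a $k$-dimensional subspace, and suppose that $P_{F^\perp}K$ lies within distance $\rho$ of a compact convex set $U\subset F^\perp$. Then, for every $\gamma>0$,*

$$\operatorname{loc}(K,\gamma)\le3k\log\Bigl(1+\frac{2R}\gamma\Bigr)+\frac{10\,w(U)}\gamma+\frac{20\rho^2}{\gamma^2}.$$

*Proof.* Let $\tau=\gamma/4$ and $K_0=P_FK+U$. Let $\nu$ be the measure with the log-concave density $(2\pi\tau^2)^{-n/2}e^{-\operatorname{dist}(\cdot,K_0)^2/2\tau^2}$. Since $P_FK$ lies in a cube of side $R$, (F3) gives

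$$\nu(X)\le(1+2R/\gamma)^k\,e^{4w(U)/\gamma}.$$

The player maintains a polyhedron $\Omega$, initially $X$. Let $\bar z$ be the centroid of $\nu$ restricted to $\Omega$. The move $z$ is the projection of $\bar z$ onto $K$. Let $v$ be the unit vector along $\bar z-z$, or $v=0$ if $\bar z=z$. Given the answer $a$, the player sets $s=\nabla a+v$ and intersects $\Omega$ with $\{\langle s,\cdot-\bar z\rangle\le0\}$.

Suppose that $x$ survives $T$ rounds. In each of them,

$$\langle s,\bar z-x\rangle=\langle\nabla a,z-x\rangle+\langle v,z-x\rangle+\langle\nabla a+v,\bar z-z\rangle\ge\gamma,$$

because the last two terms are nonnegative. In particular $s\neq0$, and (F1) gives $\nu(\Omega)\le(1-1/e)^T\nu(X)$.

On the other hand, $\Omega$ contains $x+\{\xi:|\langle s_t,\xi\rangle|\le\gamma\text{ for all }t\le T\}$. Since $\|s_t\|\le2$, each of these slabs has $\mathcal N(0,\tau^2I)$-measure at least $0.95$. Moreover, $\nu$ dominates $\mathcal N(x_0,\tau^2I)$ for a point $x_0\in K_0$ with $\|x-x_0\|\le\rho$. Hence (F2) gives $\nu(\Omega)\ge0.95^Te^{-8\rho^2/\gamma^2}$. The claim follows from $\log(0.95/(1-1/e))>0.4$. □

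**Theorem 1.** *Let $d=d_g(L,\varepsilon)$.*

*(a) For every $g$, we have $N_g(L,\varepsilon)\le C\Lambda^2(1+d)^{3/2}$.*

*(b) If $g(x)=\sum_ig_i(x_i)$ is separable, then $N_g(L,\varepsilon)\le C\Lambda_n^2(1+d)$.*

*Proof.* Fix $S=S(p,\Delta)$ with $\Delta\ge\varepsilon$. Let $k=d+1$ and $\theta=\sqrt{k\Delta/L}$, so that $\operatorname{sfat}(S,\theta)<k$.

(a) By Lemma 2, we can apply Lemma 4 with a single point $U$ and $\rho=2k\theta$. This gives $\operatorname{loc}(S,\gamma)\le3k\Lambda+80k^3/M$. So $M=\lceil C\Lambda k^{3/2}\rceil$ is admissible, and Lemma 3 applies.

(b) After a translation, $S=\{x:\sum_i\tilde g_i(x_i)\le\Delta\}$ with convex $\tilde g_i\ge0$ and $\tilde g_i(0)=0$. Setting coordinates to zero preserves membership in $S$. Hence no point of $S$ has $k$ disjoint groups of coordinates, each of norm at least $2\theta$, since these would span a box in $S$.

Call $i$ *flat* if $\tilde g_i(t)\le\Delta/k$ for some $|t|\ge2\theta$. By the previous observation, fewer than $k$ coordinates are flat. Let $F$ be their span. For the other coordinates, convexity gives $\tilde g_i(t)\ge\Delta|t|/(2k\theta)$ when $|t|\ge2\theta$.

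Let $x\in S$. Its non-flat entries of modulus at least $2\theta$ thus have $\ell_1$-norm at most $2k\theta$. Its entries of modulus below $2\theta$ have squared norm less than $8k\theta^2$. Otherwise we could greedily form $k$ groups with squared norms in $[4\theta^2,8\theta^2)$.

So Lemma 4 applies with $\rho^2=8k\theta^2$ and with $U$ the $\ell_1$-ball of radius $2k\theta$ in $F^\perp$, for which $w(U)\le2k\theta\sqrt{2\log(2n)}$. If $M\ge k$, then $\gamma\ge\theta$ and $\operatorname{loc}(S,\gamma)\le Ck\Lambda_n$. Hence $M=\lceil Ck\Lambda_n\rceil$ is admissible. □

To remove the exponent $3/2$ under a power law, we prove two complementary estimates. The first controls the game by trees with large margins.

**Lemma 5.** *Let $K$ be compact and convex with diameter at most $R$, and let it lie within distance $\rho\ge\gamma$ of a $k$-dimensional affine subspace $F$. Then*

$$\operatorname{loc}(K,\gamma)\le C(k+1)\log^2\Bigl(3+\frac R\gamma\Bigr)\sup_{\gamma/8\le\theta\le2\rho}\frac\theta\gamma\operatorname{sfat}(K,\theta).$$

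*Proof.* Assume $T:=\operatorname{loc}(K,\gamma)\ge1$. We first turn the opponent into a randomized one.

Let $V$ be a position of rank at least $j+1$. Call a test $b$ *safe* if $V\cap\{b\le0\}$ is nonempty and has rank at least $j$. For each $z\in K$, the opponent's answer $a$ gives a safe test $b=a+\gamma$ with $b(z)\ge\gamma$. By compactness and the minimax theorem, there are finitely many safe tests $b_i$ and a probability vector $\bar\xi$ with $\sum_i\bar\xi_ib_i\ge\gamma/2$ on $K$.

Consider the probability vectors $\xi$ with $\sum_i\xi_ib_i=\sum_i\bar\xi_ib_i$ on $F$. They form a polytope defined by $k+2$ equations, so its vertices have at most $k+2$ nonzero entries. Write $\bar\xi=\mathbb E\xi$ for a random vertex $\xi$.

Fix $x\in K$ and let $Y=\sum_i\xi_ib_i(x)$. Then $\mathbb EY\ge\gamma/2$ and $|Y-\mathbb EY|\le2\rho$. This implies $\mathbb E\min\{Y,3\rho\}\ge\gamma/2$. Indeed, if $\mathbb EY\le\rho$ the truncation has no effect, and otherwise $\min\{Y,3\rho\}\ge Y-\mathbb EY+\rho$.

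Let $\pi_V$ be the law of a test drawn uniformly from the support of $\xi$. Some test in this support has value at least $Y$ at $x$. With $\varphi(t):=(\min\{t,3\rho\}-\gamma/4)_+$, we obtain

$$\mathbb E_{b\sim\pi_V}\,\varphi(b(x))\ge\frac\gamma{4(k+2)}\qquad\text{for all }x\in K.\tag{5}$$

Now start from $V=K$ and repeat the following $T$ times. Draw two independent tests from $\pi_V$. Let a fair coin name one of them $b_t$ and the other $b_t'$. Replace $V$ by $V\cap\{b_t\le0\}$.

Choose a point $x^\circ$ of the final position as a function of $b_1,\dots,b_T$. Conditionally on $b_1,\dots,b_T$, each $b_t'$ still has the law from which it was drawn. So (5) applies to $b_t'(x^\circ)$. Let $\theta_i=2^i\gamma/8$ for $i\ge0$, and let $H_i$ be the number of $t$ with $b_t'(x^\circ)\ge2\theta_i$. Since $\varphi(t)\le\sum_{i:\,2\theta_i\le3\rho}2\theta_i\mathbf 1[t\ge2\theta_i]$, we get

$$\frac{\gamma T}{4(k+2)}\le\sum_{i:\,2\theta_i\le3\rho}2\theta_i\,\mathbb EH_i.\tag{6}$$

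Let $q_i=\operatorname{sfat}(K,\theta_i)$. If $q_i=0$, then $H_i=0$, because every safe test is nonpositive somewhere on $K$. Otherwise, give the $2T$ tests $b-\theta_i$, in the order drawn, to the predictors of Lemma 1. The predictor belonging to $x^\circ$ labels every $b_t$ negative, and it outputs a positive label in at least $H_i$ rounds.

For a fixed predictor, the labels in round $t$ are determined before the coin of that round is tossed. If one of them is positive, then $b_t$ receives a positive label with conditional probability at least $1/2$. A union bound gives $\mathbb P(H_i\ge r)\le(2T+1)^{q_i}2^{-r}$ for $r\in\mathbb N$, and so $\mathbb EH_i\le3q_i\log_2(2T+1)$.

We insert this into (6). Only indices with $\theta_i\le R/2$ contribute, and $T\le R^2/\gamma^2$ by (2). This proves the claim. □

The second estimate controls the Gaussian width in Lemma 4 by deep trees, whose margins may be small.

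**Lemma 6.** *Let $K$ be compact and convex with diameter at most $R$, and let $k\ge2$. There is a subspace $F$ of dimension at most $k$ such that either $w(P_{F^\perp}K)=0$, or there are an integer $j\in(k,n]$ and a number $\theta>0$ with*

$$w(P_{F^\perp}K)\le Cj\theta\log^2(2n)\qquad\text{and}\qquad j\le8\operatorname{sfat}(K,\theta)\log_2(jR/\theta).$$

*Proof.* We start with $E=X$ and shrink $E$ as long as $j:=\dim E>k$. Let $W=P_E(K-K)$. If $W$ does not span $E$, we replace $E$ by its span; the discarded directions have zero width.

Otherwise, take $A$ from (F4) and let $j'=\lceil j/2\rceil$. Scale $A$ so that its $j'$-th smallest eigenvalue is $1$. Let $e_1,\dots,e_{j'}$ be orthonormal eigenvectors for the $j'$ smallest eigenvalues. Let $E'$ be their span and $E''$ its orthogonal complement in $E$. Set $\delta=1/(3\,\mathbb E\|A^{-1}Z\|_W)$. The map $P_{E''}A^{-1}$ is a contraction, so it does not increase the Gaussian width:

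$$w(P_{E''}K)\le w(P_{E''}W)\le w(AW)\le Cj\delta\log(2j).\tag{7}$$

For independent random signs $\sigma_i$, the contraction principle and Jensen's inequality give

$$\mathbb E\Bigl\|\delta\sum_{i\le j'}\sigma_ie_i\Bigr\|_W\le\delta\sqrt{\pi/2}\;\mathbb E\|A^{-1}Z\|_W<\frac12.$$

So at least $2^{j'-1}$ of the vertices $\delta\sum_i\sigma_ie_i$ have the form $P_E(x-x')$ with $x,x'\in K$. In particular, $\delta\le R$.

Let $\theta=\delta/4$. List the tests $\langle e_i,\cdot\rangle-t$, where $i\le j'$ and $t\in2\theta\mathbb Z$ lies in the range of $\langle e_i,\cdot\rangle$ on $K$. Their number $J$ satisfies $J+1\le jR/\theta$. Two points that share a predictor from Lemma 1 on this list differ by less than $\delta$ along every $e_i$. Hence the pair of predictors of $x$ and $x'$ determines the vertex, and

$$2^{j'-1}\le(jR/\theta)^{2\operatorname{sfat}(K,\theta)}.$$

Since $j'-1\ge j/4$ for $j\ge3$, this is the second claimed inequality.

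We replace $E$ by $E'$ and continue. Let $F$ be the final subspace. There are at most $\log_2(2n)$ halving steps, and $w(P_{F^\perp}K)$ is at most the sum of their bounds (7). The step with the largest product $j\theta$ satisfies both claims. □

We can now prove the main upper bound.

**Theorem 2.** *Let $\alpha\ge0$ and $B,D\ge1$, and suppose that*

$$d_g(\lambda L,\varepsilon)\le B+D\lambda^\alpha\qquad\text{for all }0<\lambda\le n^3.$$

*Then $N_g(L,\varepsilon)\le C\Lambda_n^3B^3D$.*

*Proof.* We show that $M=\lceil C_1\Lambda_n^2B^3D\rceil$ is admissible for a large absolute constant $C_1$. The other constants below do not depend on $C_1$. Fix $S=S(p,\Delta)$ with $\Delta\ge\varepsilon$. If $S$ contains a $\theta$-tree of depth $q\ge1$, then (3) gives

$$q\le B+D\lambda^\alpha\qquad\text{for }\lambda=\frac{q\gamma^2}{M\theta^2},\text{ provided that }\lambda\le n^3.\tag{8}$$

*Case $\alpha\ge1/3$.* We claim that

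$$\operatorname{sfat}(S,\theta)\le\max\{2B,\ D\gamma/\theta\}\qquad\text{for }\theta\ge\gamma/8.\tag{9}$$

Let $q=\min\{\operatorname{sfat}(S,\theta),\lfloor M/64\rfloor\}$, and assume $q\ge1$. Then $\lambda\le1$ in (8), so

$$q\le B+D\lambda^{1/3}\le B+D<\lfloor M/64\rfloor.$$

Thus $q=\operatorname{sfat}(S,\theta)$. If $q>2B$, then $q\le2D\lambda^{1/3}$, which gives $q^2\le8D^3\gamma^2/(M\theta^2)\le(D\gamma/\theta)^2$. This proves (9).

By (9) with $\theta=D\gamma$ and Lemma 2, the set $S$ lies within distance $\rho=6BD\gamma$ of an affine subspace of dimension at most $2B$. By (9) again, the supremum in Lemma 5 is at most $24B^2D$. Hence $\operatorname{loc}(S,\gamma)\le C\Lambda^2B^3D\le M$.

*Case $\alpha<1/3$.* Suppose that $\operatorname{loc}(S,\gamma)>M$. Take $F$ from Lemma 6 with $k=\lfloor M/(6\Lambda)\rfloor$. Lemma 4, with $U=P_{F^\perp}S$ and $\rho=0$, forces $w(P_{F^\perp}S)\ge M\gamma/20$. So Lemma 6 provides $j\le n$ and $\theta$ with

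$$j\ge\frac M{6\Lambda},\qquad j\theta\ge\frac{cM\gamma}{\Lambda_n^2}.$$

The second bound implies $\log_2(jR/\theta)\le C\Lambda_n$. Therefore $q:=\min\{j,\operatorname{sfat}(S,\theta)\}$ is at least $cj/\Lambda_n$, and

$$q\ge\frac{cM}{\Lambda_n^2},\qquad q\theta\ge\frac{cM\gamma}{\Lambda_n^3}.\tag{10}$$

The corresponding $\lambda$ satisfies $\lambda^{1/3}\le C\Lambda_n^2q/M\le q/(2D)\le n$. By (8),

$$q\le B+D+D\lambda^{1/3}\le B+D+q/2.$$

So $q\le2(B+D)$, which contradicts (10) when $C_1$ is large. □

### 4.2 Lower complexity bound

A tree does not directly give a hard function. Its later tests may be correlated with earlier queries, and a method could exploit this to skip levels. We remove the correlation by discarding leaves, at a cost of $\mathcal O(\Lambda)$ bits per query.

**Theorem 3.** *For every $g$, we have $d_g(L,\varepsilon)\le64\Lambda\,(1+N_g(L,\varepsilon))$.*

*Proof.* Let $d=d_g(L,\varepsilon)$ and $T=1+N_g(L,\varepsilon)$, and suppose that $d>64\Lambda T$. We treat the output of an optimal method as its $T$-th query. Fix a $\gamma$-tree of depth $d$ in $S(p,\Delta)$, where $\Delta\ge\varepsilon$ and now $\gamma=\sqrt{d\Delta/L}$. We maintain a set $\mathcal Y$ of leaves, initially all $2^d$ of them.

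When the query $x_t$ arrives, let $E_t=\operatorname{span}\{x_1,\dots,x_t\}$. We take two steps.

1. If $E_t\ne E_{t-1}$, let $e$ be a unit vector in $E_t$ orthogonal to $E_{t-1}$. Sort $\mathcal Y$ by $\langle e,\cdot\rangle$ into intervals of length $\gamma/\sqrt T$, and keep the largest class. There are at most $1+R\sqrt T/\gamma\le1+\sqrt Q$ classes. Afterwards, $\|P_{E_t}(x-x')\|\le\gamma$ for all $x,x'\in\mathcal Y$.

2. Assume $|\mathcal Y|\ge2$. Descend from the root, always moving to a child with the most leaves of $\mathcal Y$. The $d$ children left aside contain all but one of these leaves. So there is a node at which both children contain at least $|\mathcal Y|/(2d)$ of them. Let $a$ be its test and $v=P_{E_t^\perp}\nabla a$. If $x\in\mathcal Y$ lies below the positive child and $x'\in\mathcal Y$ below the negative child, then $\langle v,x-x'\rangle\ge2\gamma-\gamma=\gamma$. Hence, for one of the two children and some $s_t\in\{v,-v\}$, all its remaining leaves satisfy $\langle s_t,x\rangle\le-\gamma/2$. Keep only these leaves.

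Since $1\le d\le\sqrt Q$, each query shrinks $\mathcal Y$ by a factor of at most $2d(1+\sqrt Q)\le4Q$. As $2^d\ge2(4Q)^T$, at least two leaves remain at all times. We obtain vectors $s_t$ and a leaf $x^\circ$ with

$$\|s_t\|\le1,\qquad s_t\perp x_1,\dots,x_t,\qquad\langle s_t,x^\circ\rangle\le-\gamma/2.$$

Let $\eta=\gamma/(4T)$ and define

$$\psi_t(u)=\max_{r\le t}\bigl(\langle s_r,u\rangle-r\eta\bigr),\qquad\phi_t(x)=\min_u\Bigl(\psi_t(u)+\frac{\|u-x\|^2}\eta\Bigr),\qquad f_t=\langle p,\cdot\rangle+\frac{L\eta}2\phi_t.$$

Each $f_t$ is convex with $L$-Lipschitz gradient. We answer the query $x_t$ with $f_t$.

These answers are consistent with $f=f_T$. Indeed, the minimizer $u$ in $\phi_t(x_t)$ satisfies $\|u-x_t\|\le\eta/2$. At such a point, every piece with $r>t$ is at most $-t\eta-\eta/2$, and the $t$-th piece is at least this value. So $\psi_T(u)=\psi_t(u)$. Since $\psi_T\ge\psi_t$, the point $u$ is also the minimizer in $\phi_T(x_t)$. Thus the values and the gradients agree at $x_t$.

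Finally, $\phi_T(x_T)\ge\psi_T(x_T)-\eta/4\ge-\gamma/4-\eta/4$, whereas $\phi_T(x^\circ)\le-\gamma/2-\eta$. Using $x^\circ\in S(p,\Delta)$, we conclude that

$$h(x_T)-h(x^\circ)\ge\frac{L\eta}2\cdot\frac\gamma4-\Delta=\Bigl(\frac d{32T}-1\Bigr)\Delta>\varepsilon.$$

This contradicts the choice of the method. □

Together with Theorem 1(b), this settles the separable case.

**Corollary 1.** *For every separable $g$ and all $L,\varepsilon>0$,*

$$\frac c\Lambda\,(1+d_g(L,\varepsilon))\le1+N_g(L,\varepsilon)\le C\Lambda_n^2\,(1+d_g(L,\varepsilon)).$$

For general $g$, we obtain the characterization of power laws.

**Corollary 2.** *Fix $g$, $\varepsilon>0$, $\alpha\ge0$ and $\mu>0$. Let $A,\beta\ge1$, and suppose that one of $N_g(L,\varepsilon)$ and $d_g(L,\varepsilon)$ is at most*

$$A\,\Lambda_n^\beta\,\bigl(1+(L/\mu)^\alpha\bigr)\qquad\text{for all }L>0.$$

*Then the other satisfies a bound of the same form, with the same $\alpha$ and $\mu$, and with constants $A',\beta'$ that depend only on $A$ and $\beta$.*

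*Proof.* One direction is Theorem 3. For the other, replacing $L$ by $\lambda L$ with $\lambda\le n^3$ multiplies $\Lambda_n$ by at most $4$. So Theorem 2 applies with $B=A(4\Lambda_n)^\beta$ and $D=B(1+(L/\mu)^\alpha)$. □

*Remark 1.* The lower bound allows arbitrary computations with $g$. It therefore also applies to methods with variable metrics, Bregman steps, or any number of proximal steps per gradient.

### 4.3 Examples

We compute the effective dimension for three common terms. In each case, Theorem 3 and Corollary 2 then determine the complexity up to powers of $\Lambda_n$.

#### 4.3.1 A dual Huber term

If $g$ is $m$-strongly convex, each section lies in a ball of radius $\sqrt{2\Delta/m}$ around its minimizer. Then (2) gives $d_g\le\sqrt{2L/m}$.

Let $g=\frac m2\|\cdot\|^2+\delta_{[-1,1]^n}$, which is the type of term in the dual Huber–ROF model of [20], and let $\varepsilon\le m/2$. The section $S(0,md/2)$ contains a $d$-dimensional cube of side $2$. This cube has the required margin when $d^2\le2L/m$. Thus $d_g=\lfloor\sqrt{2L/m}\rfloor$ whenever $n$ is at least this number. For this $g$, no deterministic method improves on the square root of the condition number by more than a logarithm.

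#### 4.3.2 Entropy on the simplex

Let $g(x)=m\sum_ix_i\log x_i$ on the probability simplex, and let $\varepsilon\le m$. The convexity parameter again suggests $\sqrt{L/m}$. However, by Pinsker's inequality, each section lies in an $\ell_1$-ball of radius $\sqrt{2\Delta/m}$, so its Gaussian width is at most $2\sqrt{\Delta\log(2n)/m}$. By (2) and Lemma 4 with $k=\rho=0$,

$$d_g^3\le400\,(L/m)\log(2n).$$

Conversely, let $2d\le n$, and let $p$ vanish on the first $2d$ coordinates and be sufficiently large on the others. Group these $2d$ coordinates into pairs, and put mass $1/d$ on one coordinate of each pair. The resulting $2^d$ points lie in $S(p,m)$ and form a tree with margin $1/(2d)$. This margin suffices when $d^3\le L/(4m)$. Hence, for $1\le L/m\le n^3$, the complexity is $(L/m)^{1/3}$ up to logarithms.

#### 4.3.3 A total variation ball

Let $g$ be the indicator function of

$$K=\Bigl\{x:\ |x_1|+\sum_i|x_{i+1}-x_i|\le V\Bigr\}.$$

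This set is the convex hull of $2n$ step vectors, and its diameter is $R=2V\sqrt n$. For $k\le n$, let $F$ consist of the vectors that are constant on $k$ consecutive blocks of nearly equal length. Each vertex of $K$ is within distance $V\sqrt{2n/k}$ of $F$, so $w(P_{F^\perp}K)\le R\sqrt{\log(2n)/k}$. For $k>n$, we take $F=X$. By (2) and Lemma 4, if $d=d_g\ge1$, then

$$d\le C\Lambda_n\bigl(k+\sqrt{Q/(kd)}\bigr).$$

The choice $k=\lceil Q^{1/4}\rceil$ gives $d_g\le C\Lambda_n(1+Q^{1/4})$.

Conversely, for $d\le n$, the vectors with values $\pm V/(2d)$ on $d$ such blocks belong to $K$. They form a tree with squared margin at least $R^2/(32d^3)$, which suffices when $d^4\le Q/32$. Hence, for $1\le Q\le n^4$, the complexity is $(LR^2/\varepsilon)^{1/4}$ up to logarithms. This is the square root of the usual accelerated bound.

## 5 Conclusions

We have studied how much a known convex term $g$ with bounded domain reduces the number of gradient evaluations needed by deterministic methods under Euclidean smoothness. The convexity parameter does not determine the answer, as the first two examples show. Up to logarithmic factors, the effective dimension determines it for every separable $g$, and determines every power law in $L$ for arbitrary $g$.

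Three questions are left open. We do not know whether the exponent $3/2$ in Theorem 1(a) can be replaced by $1$ without a power law. Our lower bound does not cover randomized methods. Finally, Lemma 5 rests on a minimax argument, and an efficient strategy for the localization game would be needed to turn ProxLoc into a practical method.
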